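# A short proof of finite termination for generalized Benders decomposition under uniform local strongness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized Benders decomposition; general dual function; uniform local strongness; finite termination

**Abstract.** Liu proved that generalized Benders decomposition on a compact metric space finds an $\varepsilon$-optimal solution or detects infeasibility after finitely many iterations, for every $\varepsilon>0$. The assumptions are a finite initial lower bound, uniformly locally strong dual functions, and attainment in every master problem of finite value. We give a shorter proof under the same assumptions. Termination follows from one chain of three inequalities, with no distinction between feasible and infeasible instances or trial points. An example shows that the only consequence of compactness we use is itself a special case of the theorem.

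## 1. Introduction

Benders decomposition minimizes a function that is hard to describe by repeatedly minimizing a lower model of it. A master problem proposes a trial point, and a subproblem evaluates that point and returns a cut that improves the model. The cuts come from linear programming duality in Benders (1962) and from convex duality in Geoffrion (1972). Hooker and Ottosson (2003) and Bolusani and Ralphs (2022) allow much more general cuts, and obtain termination when the master domain is finite.

For compact domains, Liu (preprint) showed that exactness of each cut at its own trial point is not enough. Liu introduced the condition of *uniform local strongness* and proved that it restores finite $\varepsilon$-termination (Theorem 5 of that paper). Both the objective and the cuts may take the value $+\infty$. Liu's proof, the only earlier proof of the full statement that we know, has one argument for infeasible instances and another for feasible ones. The second contains two auxiliary finiteness arguments.

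Comparing two nearby trial points is a classical device, found in Kelley (1960). Eaves and Zangwill (1971) developed a general convergence theory for cutting planes, which Hogan (1973) applied to Geoffrion's method. Ahmed, Cabral and Freitas Paulo da Costa (2022) compare nearby trial points for real-valued Lipschitz functions and cuts. Göß, Martin, Pokutta and Sharma (2024) do so for Lipschitz constraints. They also analyze feasible and infeasible instances separately, and they bound the number of iterations for the latter by a packing number.

We keep this classical device, and the three inequalities we use already underlie the last step of Liu's proof. Our observation is that, written without subtraction, they hold for infinite values too. They then prove termination on their own, and the case analysis and finiteness arguments can be deleted. This note offers:

1. A proof of Liu's theorem, with unchanged hypotheses and conclusion, in which a single argument gives termination for all instances.
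2. An example showing that the compactness fact used in this proof is necessary for the theorem.
3. Two by-products of the same argument: a sharp packing bound on the number of iterations, and a direct treatment of equicontinuous dual functions.

Section 2 fixes the notation and the algorithm, and Section 3 gives the example. Section 4 contains the proof, which does not depend on Section 3, followed by the two by-products. Section 5 sums up.

## 2. Framework of generalized Benders decomposition

Let $(X,d)$ be a non-empty metric space and let $f:X\to\mathbb R\cup\{+\infty\}$. The problem is to minimize $f$ over $X$, and it is *infeasible* if $f\equiv+\infty$. A real number $L_0$ with $L_0\le f$ on $X$ is given. As usual, $+\infty+\varepsilon=+\infty$. The terminology is that of Bolusani and Ralphs (2022), as adapted by Liu.

**Definition 1** (General dual function)**.** *A map $\phi:X\times X\to\mathbb R\cup\{+\infty\}$ is a general dual function of $f$, strong at its generating points, if*

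$$\phi(x,y)\le f(x)\quad\text{and}\quad\phi(y,y)=f(y)\qquad\text{for all }x,y\in X.$$

We call $\phi(\cdot,y)$ the cut generated at $y$. Once the trial points $\hat x^1,\dots,\hat x^k$ are known, the master problem is

$$\mathbf{MP}^k\qquad \inf_{x\in X}\ \max\{L_0,\ \phi(x,\hat x^1),\dots,\phi(x,\hat x^k)\}.$$

This is the usual epigraph formulation with the auxiliary variable eliminated. Its value is either real or $+\infty$.

**Algorithm 1** (Generalized Benders framework with tolerance $\varepsilon>0$)**.** Start from $UB=+\infty$. Iteration $k=0,1,2,\dots$ has four steps.

1. Set $LB$ to the value of $\mathbf{MP}^k$. If $LB=+\infty$, stop and report infeasibility.
2. Choose a minimizer $\hat x^{k+1}$ of $\mathbf{MP}^k$, evaluate $f(\hat x^{k+1})$, and generate the cut $\phi(\cdot,\hat x^{k+1})$.
3. If $f(\hat x^{k+1})<UB$, set $x^\star\leftarrow\hat x^{k+1}$ and $UB\leftarrow f(x^\star)$.
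4. If $UB-LB\le\varepsilon$, stop and return $x^\star$.

Since $LB$ is real whenever step 4 is reached, the test there is the same as $UB\le LB+\varepsilon$. Ties in step 2 may be broken arbitrarily, and each sequence of choices is called a *run*.

## 3. A worst-case example for the framework

The following instance shows what a termination theorem must require of $X$. Fix $\delta>0$ and $0<\varepsilon<1$, and take

$$f\equiv1,\qquad L_0=0,\qquad 
\phi(x,y)=\begin{cases}1,& d(x,y)<\delta,\\ 0,& d(x,y)\ge\delta.\end{cases}\tag{1}$$

Each cut lies below $f$ and equals $f$ on the open ball of radius $\delta$ around its generating point. Every master objective takes values in $\{0,1\}$, so its minimum is attained.

Call a finite or infinite sequence *$\delta$-separated* if any two of its terms are at distance at least $\delta$.

**Proposition 2.** *For every $\delta$-separated sequence $y^1,y^2,\dots$ in $X$, some run of Algorithm 1 on instance (1) generates these points in order and does not stop in any of the iterations that generate them.*

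*Proof.* Suppose that $y^1,\dots,y^k$ have been generated, where $k\ge0$. Their cuts all vanish at $y^{k+1}$. Hence $\mathbf{MP}^k$ has value $0$, and we may choose $\hat x^{k+1}=y^{k+1}$. Step 4 then finds $UB-LB=1>\varepsilon$. □

## 4. Finite termination under uniform local strongness

We now state Liu's condition and theorem.

**Definition 3** (Uniform local strongness; Liu, Definition 4)**.** *A map $\phi$ as in Definition 1 is uniformly locally strong if each $\varepsilon>0$ admits a $\delta>0$ such that all $x,y\in X$ with $d(x,y)<\delta$ satisfy:*

1. *$f(x)-\phi(x,y)<\varepsilon$ when $f(x)$ is finite;*
2. *$\phi(x,y)=+\infty$ when $f(x)=+\infty$.*

**Theorem 4** (Liu, Theorem 5)**.** *In the setting of Section 2, let $X$ be compact, let $\phi$ be uniformly locally strong, and assume that every master problem of finite value has a minimizer. Then, for every $\varepsilon>0$, every run of Algorithm 1 stops. Either it reports infeasibility and $f\equiv+\infty$, or it returns a point $x^\star$ with $f(x^\star)\le\inf_X f+\varepsilon<+\infty$.*

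*Proof.* Take $\delta$ from Definition 3. Each of its clauses gives $f(x)\le\phi(x,y)+\varepsilon$ for $d(x,y)<\delta$.

In an infinite run, the trial points would have a convergent subsequence, so $d(\hat x^{k+1},\hat x^j)<\delta$ for some $1\le j\le k$. The cut generated at $\hat x^j$ belongs to $\mathbf{MP}^k$, whose value $LB$ is attained at $\hat x^{k+1}$. At step 4 of iteration $k$ we would therefore have

$$UB\ \le\ f(\hat x^{k+1})\ \le\ \phi(\hat x^{k+1},\hat x^j)+\varepsilon\ \le\ LB+\varepsilon,\tag{2}$$

which stops the run. So every run is finite.

Since $L_0$ and all cuts lie below $f$, we always have $LB\le\inf_X f$. A stop at step 1 thus gives $f\equiv+\infty$. At a stop at step 4, $UB$ is finite, so $x^\star$ is defined and $f(x^\star)=UB\le LB+\varepsilon\le\inf_X f+\varepsilon$. □

The original proof bounds the gap by the difference $f(\hat x^{k+1})-\phi(\hat x^{k+1},\hat x^j)$, and must first ensure that this is not $\infty-\infty$. It therefore splits according to whether $f\equiv+\infty$ and establishes three intermediate claims:

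- If $f\equiv+\infty$, the trial points are $\delta$-separated, so some master problem has value $+\infty$.
- If $f\not\equiv+\infty$, every master problem has finite value.
- If $f\not\equiv+\infty$, a trial point within distance less than $\delta$ of an earlier one has finite objective value.

None of these claims is used above. Chain (2) involves no subtraction, and a run that has not stopped has finite $LB$ by step 1, whatever the instance. There is no need to know in advance which of the two outcomes will occur.

Compactness is used only to exclude an infinite $\delta$-separated sequence. Conversely, instance (1) satisfies Definition 3, so Theorem 4 and Proposition 2 together exclude such a sequence for every $\delta>0$. The one topological fact in the proof is thus a special case of the theorem itself.

### 4.1. Number of iterations

Let $N(\delta)$ be the largest length of a $\delta$-separated sequence in the compact space $X$. It is finite, because finitely many open balls of radius $\delta/2$ cover $X$ and each contains at most one term. The next bound is of the same kind as that of Göß et al. (2024, Section 4.1).

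**Corollary 5.** *Under the hypotheses of Theorem 4, let $\delta$ correspond to $\varepsilon$ in Definition 3. Then every run solves at most $N(\delta)+1$ master problems. For every non-empty compact $X$, every $\delta>0$ and every $\varepsilon\in(0,1)$, some run on instance (1) attains this bound.*

*Proof.* By (2), an iteration whose trial point lies at distance less than $\delta$ from an earlier one is the last. The trial points of the iterations before the last are therefore $\delta$-separated, which gives the bound. For equality, apply Proposition 2 to a $\delta$-separated sequence of length $N(\delta)$. □

If $X$ is finite, choose $\delta>0$ below all nonzero distances. Definition 3 then holds because $\phi(y,y)=f(y)$, as in Liu's Corollary 6, and the bound becomes the familiar $|X|+1$.

### 4.2. Equicontinuous dual functions

Following Liu, call a real-valued $\phi$ *equicontinuous at generating points* if each $\varepsilon>0$ admits a $\delta>0$ such that $|\phi(x,y)-\phi(y,y)|<\varepsilon$ whenever $d(x,y)<\delta$. For Lipschitz $f$, Liu's Theorem 8 reduces this case to uniform local strongness. Termination also follows directly if we bound $UB$ at the earlier of the two nearby points.

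**Proposition 6.** *Let $X$ be compact, and let $\phi$ be as in Definition 1, real-valued and equicontinuous at generating points. Assume that every master problem has a minimizer. Then, for every $\varepsilon>0$, every run of Algorithm 1 stops with an $\varepsilon$-optimal solution.*

*Proof.* Take $\delta$ from equicontinuity and repeat the proof of Theorem 4 with (2) replaced by

$$UB\ \le\ f(\hat x^j)\ =\ \phi(\hat x^j,\hat x^j)\ \le\ \phi(\hat x^{k+1},\hat x^j)+\varepsilon\ \le\ LB+\varepsilon.$$

The run cannot stop at step 1, since $f(y)=\phi(y,y)$ is finite for every $y$. □

*Remark 1.* Proposition 6 needs no Lipschitz assumption, but its hypotheses do force $f$ to be uniformly continuous. If $d(x,y)<\delta$, then $f(x)\ge\phi(x,y)>f(y)-\varepsilon$, and the same holds with $x$ and $y$ exchanged.

## 5. Conclusion

Under Liu's hypotheses, a trial point close to an earlier one triggers the stopping test, and compactness does not allow infinitely many trial points to stay apart. Writing the first fact as chain (2) makes it independent of feasibility and reduces the termination proof to a single argument. The theorem is Liu's and the compactness device is classical. The simplification lies in removing the case split and the three intermediate claims of the original proof.

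## References

Ahmed, S., Cabral, F.G., Freitas Paulo da Costa, B., 2022. Stochastic Lipschitz dynamic programming. Mathematical Programming 191, 755–793.

Benders, J.F., 1962. Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4, 238–252.

Bolusani, S., Ralphs, T.K., 2022. A framework for generalized Benders' decomposition and its application to multilevel optimization. Mathematical Programming 196, 389–426.

Eaves, B.C., Zangwill, W.I., 1971. Generalized cutting plane algorithms. SIAM Journal on Control 9, 529–542.

Geoffrion, A.M., 1972. Generalized Benders decomposition. Journal of Optimization Theory and Applications 10, 237–260.

Göß, A., Martin, A., Pokutta, S., Sharma, K., 2024. Norm-induced cuts: Optimization with Lipschitzian black-box functions. arXiv:2403.11546. Another version has the subtitle "Outer approximation for Lipschitzian constraint functions".

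Hogan, W.W., 1973. Applications of a general convergence theory for outer approximation algorithms. Mathematical Programming 5, 151–168.

Hooker, J.N., Ottosson, G., 2003. Logic-based Benders decomposition. Mathematical Programming 96, 33–60.

Kelley, J.E., 1960. The cutting-plane method for solving convex programs. Journal of the Society for Industrial and Applied Mathematics 8, 703–712.

Liu, B., preprint. A sufficient convergence condition for generalized Benders decomposition with general dual functions.
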